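# Multipath TCP: Impossibility, Tradeoffs and Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IETF asks a multipath TCP (MP-TCP) algorithm to match TCP on its best path, to do no harm to TCP, and to move traffic away from congestion. We determine when these goals are compatible with unique equilibrium throughputs on every network. We use the fluid model of Peng, Walid, Hwang and Low, with constant round-trip times (RTTs), no feedback delay, and TCP Reno as the benchmark. For two paths, the goals are compatible with uniqueness if and only if the RTT ratio $\rho$ is at most 2. For more paths, an eigenvalue test decides.

Relaxing the goals by constant factors does not remove the conflict, and we find the exact tradeoff when harm is measured path by path. For example, if $\rho>4\sqrt2$, a two-path algorithm with unique throughputs that meets the first two goals must send at least a fraction $(1-(4\sqrt2/\rho)^{2/3})^{3/2}$ of the TCP rate on its faster path, however clean the other path is.

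Without the third goal the design problem is always solvable. For all RTTs and any number of paths, we construct algorithms that meet the first two goals exactly, guarantee a minimum window increase on every path, and have globally convergent throughputs. For two paths we give an explicit window rule whose smallest guaranteed share is within a factor of three of the optimum.

## I. Introduction

An MP-TCP connection spreads its traffic over several routes, often of very different kinds. The RTT of a cellular route can be ten times that of a WiFi route. RFC 6356 [2] sets three goals for the congestion control of such a connection:

1. It should obtain at least the throughput of single-path TCP on its best route.
2. It should take no more from a shared resource than single-path TCP would.
3. Subject to these two, it should move as much traffic as possible off its most congested routes.

Many algorithms pursue these goals. The Coupled algorithm derives from utility maximization [4], [5], but is slow to return to a route that it has abandoned. The Semicoupled and Max algorithms [3] keep traffic on every route, and Max is the basis of RFC 6356. OLIA [6] concentrates traffic on the best routes. Other utility-based designs appear in [7]–[9].

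Peng, Walid, Hwang and Low [1] placed a large class of algorithms in one fluid model. They showed that a negative definite Jacobian, with some regularity conditions, gives a unique and stable equilibrium, and they proposed Balia as a compromise between friendliness and responsiveness. They verified the Jacobian condition for Semicoupled, Max and Balia with at most eight routes of equal RTT. Widely different RTTs were left to experiment.

It is known that sources reacting to different congestion signals can create multiple equilibria [10], and that RTT bias can make path selection inefficient [11]. Tradeoffs have also been derived for a family of path-switching protocols on identical parallel paths [12]. To our knowledge, no earlier result says whether *any* algorithm can meet the IETF goals with unequal RTTs and still have a predictable equilibrium.

We answer this question in the model of [1]. Call an algorithm *well posed* if its equilibrium throughputs are unique on every network that it shares with single-path TCP. We make three contributions.

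First, we characterize the RTTs for which a well-posed algorithm can meet all three goals (Theorem 3.2). With two routes the condition is that the RTT ratio be at most 2. The negative half applies to every algorithm whose steady-state behavior is determined by its own RTTs and loss probabilities, whatever its dynamics.

Second, we find the exact tradeoff among relaxed versions of the goals (Theorem 3.3). Suppose a two-route source obtains at least $\alpha$ times the best TCP throughput, and sends at most $\beta\ge\alpha$ times the TCP rate on each route. A well-posed algorithm can bring the faster route down to $\sigma$ times its TCP rate, at least in the limit, if and only if

$$\sigma^{2/3}+\left(4\sqrt2\,\beta/\rho\right)^{2/3}\ \ge\ \alpha^{2/3}.$$

The theorem gives the corresponding law for any number of routes.

Third, we show that the first two goals can always be met by a globally convergent algorithm. Exactly one algorithm with a concave utility function meets them (Theorem 3.4), and others do so while remaining responsive on every route (Theorem 3.5). By contrast, the fluid models of Coupled, Semicoupled, Max and Balia all fail to be well posed on two routes once $\rho\ge3$ (Theorem 4.1).

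For two routes we propose the following *Floor* algorithm. Let $w_r$ be the windows and $\tau_1\le\tau_2$ the RTTs. Put $\rho=\tau_2/\tau_1$, $x_r=w_r/\tau_r$, $h_r=x_r/(x_1+x_2)$ and $\theta=\min\{1/2,\ 1.7\rho^{-2/3}\}$.

- An ACK on route $r$ adds $g_r/w_r$ to $w_r$, where
$$g_1=\max\{h_1,1-\theta\}^2,\qquad g_2=\max\{h_2,\theta\}^2+(\rho^2-1)h_2^2\max\{\theta-h_2,0\}.\tag{1}$$
- A loss on route $r$ halves $w_r$.

Section II describes the model and Section III states the structural results. Section IV applies them to existing algorithms and to Floor. Section V gives a six-link network on which the fluid model of RFC 6356 has two stable equilibria. Section VI concludes, and the Appendices contain the proofs.

## II. Multipath TCP model

Vector inequalities are componentwise, $e_r$ is a unit vector, and $z_+=\max\{z,0\}$. For a set $B$ of routes, $x[B]=\sum_{r\in B}x_r$. The Jacobian of $\Phi$ is $D\Phi$. A matrix is called definite if its symmetric part is.

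### A. Fluid model

We use the model of [1]. There are finitely many links $l$, with capacities $c_l>0$ and prices (loss probabilities) $p_l\ge0$. Each source $s$ has finitely many routes. A route $r$ is a nonempty set of links and has a constant RTT $\tau_r$ and a rate $x_r$. If $H$ is the 0–1 routing matrix, the link loads are $y=Hx$ and the route prices are $q=H^Tp$. The dynamics are

$$\dot x_r=k_r(x_s)\big(\phi_r(x_s)-q_r\big)^+_{x_r},\qquad \dot p_l=\gamma_l(y_l-c_l)^+_{p_l}.\tag{2}$$

Here $\gamma_l>0$, and $(z)^+_u$ equals $z$ if $u>0$ and $z_+$ if $u=0$.

When discussing one source we drop $s$ and number its routes so that $\tau_1\le\dots\le\tau_m$. Its *throughput* is $\|x\|_1$. We put

$$\rho=\tau_m/\tau_1,\qquad a_r=2/\tau_r^2,\qquad f_r=f_r(q_r)=\sqrt{a_r/q_r}.$$

A rule that adds $g_r/w_r$ per ACK and halves the window on loss has $k_r=x_r^2/2$ and $\phi_r=a_rg_r/x_r^2$ [1]. Reno has $g_r=1$, so $f_r$ is the rate of single-path TCP on route $r$.

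The map $\Phi=(\phi_r)$ is positive and is defined on a convex set $\Omega$ with $(0,\infty)^m\subseteq\Omega\subseteq[0,\infty)^m$. The *response* of the source to $q>0$ is

$$\mathcal X(q)=\{x\in\Omega:\ \phi_r(x)\le q_r\text{ for all }r,\text{ with equality if }x_r>0\}.$$

An *equilibrium* is a pair $(x,p)$ such that $x_s\in\mathcal X_s(q_s)$ for every source, $y\le c$, and $y_l=c_l$ whenever $p_l>0$.

Equilibria depend only on the responses. We therefore let an *algorithm*, for given RTTs, be any map that assigns a nonempty set $\mathcal X(q)\subseteq[0,\infty)^m$ to each $q>0$. No continuity is assumed. The algorithms that we construct all have the form (2).

An algorithm is *well posed* if, on every network whose sources are copies of it and Reno flows of arbitrary RTTs, any two equilibria give each source the same throughput.

### B. Existing MP-TCP algorithms

Write $X=\|x\|_1$. The window rules considered in [1] have the following fluid models.

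- *Coupled:* $\phi_r=a_r/X^2$. The response has $X=\max_rf_r$ and uses only routes attaining the maximum. The fixed points of OLIA share these two properties [6].
- *Semicoupled:* $\phi_r=a_r/(x_rX)$. The response is $x_r=f_r^2/\|f\|_2$.
- *Max:* $\phi_r=2\max_j(x_j/\tau_j)/(\tau_rx_rX^2)$. The response has $X=\max_rf_r$ and $x_r\propto1/(\tau_rq_r)$. RFC 6356 also caps $\phi_r$ at $a_r/x_r^2$.
- *Balia,* without the cap on its window decrease: $\phi_r=a_r(4+\|x\|_\infty/x_r)/(5X^2)$. The response has $X=\max_rf_r$ and $x_r\propto1/(5X^2/f_r^2-4)$.

Balia has $k_r=x_r(x_r+\|x\|_\infty)/4$, and the others have $k_r=x_r^2/2$.

## III. Structural properties

### A. Summary

The design goals are the following conditions, required for all $q>0$ and all $x\in\mathcal X(q)$.

- **G1** (improve throughput): $\|x\|_1\ge\max_rf_r$.
- **G2** (do no harm): $x[B]\le\max_{r\in B}f_r$ for every nonempty set $B$ of routes.
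- **G3** (balance congestion): $x[B]=\max_{r\in B}f_r$ for every nonempty set of the form $B=\{r:q_r\le t\}$.

G1 and G2 are the formulation in [3]. Together they fix the throughput at $\max_rf_r$. G3 then says that, for every $t$, the routes with loss above $t$ carry as little as G1 and G2 permit.

We call $\Phi$ *dissipative* if it satisfies two conditions.

- **D1:** $\Omega=\{x\ge0:x[B]>0\text{ for all }B\in\mathcal B\}$ for some nonempty family $\mathcal B$ of nonempty sets. On $\Omega$, $\Phi$ is locally Lipschitz and each $x_r^2\phi_r(x)$ is bounded. Also $\|\Phi(x)\|\to\infty$ as $x$ approaches a point of $[0,\infty)^m\setminus\Omega$.
- **D2:** $(x-x')^T(\Phi(x)-\Phi(x'))\le0$ on $\Omega$, with strict inequality if $\|x\|_1\ne\|x'\|_1$.

D2 is a weakening of the Jacobian condition C2 of [1]. Reno is dissipative. Table I lists our main constructions.

**Table I. Algorithms constructed in this paper**

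| Algorithm | Routes | Goals | Further property | Dissipative for |
|---|---|---|---|---|
| Greedy (Theorem 3.2) | any number | G1–G3 | | RTTs with $\mu\le2$ |
| Theorem 3.3 | any number | relaxed G1, G2 | optimal offloading of one route | all RTTs |
| Nested (Theorem 3.4) | any number | G1, G2 | concave utility | all RTTs |
| Theorem 3.5 | any number | G1, G2 | responsive | all RTTs |
| Floor (Theorem 4.2) | two | G1, G2 | responsive, explicit | all RTTs |

### B. Uniqueness and stability of equilibrium

The first theorem reduces questions about all networks to questions about one source.

**Theorem 3.1 (well-posedness).**

1. *A dissipative $\Phi$ has nonempty responses. A network of dissipative sources has an equilibrium, and its equilibrium throughputs are unique. Suppose $k_r=x_r(x_r+\epsilon_r)/2$ with $\epsilon_r>0$, or with $\epsilon_r\ge0$ for sources whose $\Omega$ is the open orthant. Then the throughputs converge to their equilibrium values along every trajectory of (2) with $x(0)>0$ and $p(0)\ge0$. If D2 is strict for all $x\ne x'$, uniqueness and convergence hold for the individual rates.*

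2. *Suppose that for some integer vector $v$ and some $t>0$, an algorithm has $x\in\mathcal X(q)$ and $x'\in\mathcal X(q+tv)$ with $v^Tx'>v^Tx$. Then it is not well posed, even on networks whose routing matrix has full row rank.*

3. *Suppose the response of $\Phi$ is a function $x(q)$ that is bounded on each set $\{q\ge q^0\}$ with $q^0>0$. Suppose it is positive and $C^1$ near $\bar q$, and that $\Phi$ and the positive gains $k_r$ are $C^1$ near $x(\bar q)$. If $v^TDx(\bar q)v>0$ for some $v$, then some network of copies of this source and Reno flows, with suitable link gains, has exactly one equilibrium, and that equilibrium is linearly unstable.*

Part 1 adapts the Lyapunov argument of [1]. Part 2 is a network analogue of an observation of Scarf, reported in [13]: a demand that violates the weak axiom of revealed preference has multiple equilibria under some production technology.

### C. Compatibility of the design goals

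For a set $B$ of routes with distinct RTTs $t_1<\dots<t_k$, let $J_B$ be the symmetric tridiagonal $k\times k$ matrix with zero diagonal and off-diagonal entries

$$t_2/t_1,\quad t_3/t_2,\quad\dots,\quad t_k/t_{k-1}.$$

Let $\mu$ be the largest eigenvalue of any $J_B$.

**Theorem 3.2 (compatibility).** *A well-posed algorithm satisfying G1–G3 exists if and only if $\mu\le2$. In that case the Greedy algorithm*

$$\phi_r(x)=\min_{j\le r}\frac{a_j}{(x_j+x_{j+1}+\dots+x_m)^2}\tag{3}$$

*satisfies G1–G3 and is dissipative. For $m\ge2$, put*

$$\rho_m=\sqrt{\big(1+1/\lfloor m/2\rfloor\big)\big(1+1/\lceil m/2\rceil\big)}.$$

*Then $\mu\le2$ whenever $\rho\le\rho_m$, and $\mu>2$ whenever $\rho>2$. For every $\rho>\rho_m$, some RTT vector with that ratio has $\mu>2$.*

For two routes the threshold is exactly $\rho_2=2$. The range that is always safe shrinks as routes are added: $\rho_4=3/2$ and $\rho_8=5/4$.

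The conflict arises as follows. A long-RTT route is as good as a short one only when its loss is much smaller, and its TCP rate is then very sensitive to additional loss. When shared links become slightly more congested, G2 forces a large cut on the slow route, and G1 pushes that traffic onto the fast route. If the fast route crosses more of those links, their load goes up.

### D. The exact tradeoff

One might hope to escape Theorem 3.2 by meeting the goals approximately. For $0<\alpha\le\beta$, consider the requirements

$$\|x\|_1\ge\alpha\max_rf_r,\qquad x_r\le\beta f_r\ \text{ for every }r.\tag{4}$$

These measure harm route by route, as in [6]. G1 and G2 imply (4) with $\alpha=\beta=1$.

In place of G3, define the *residual* of route $i$ by

$$\sigma_i=\inf\{x_i/f_i(q_i):\ q>0,\ x\in\mathcal X(q)\}.$$

This is the fraction of the TCP rate that stays on route $i$ under the conditions most favorable to leaving it. G3 implies $\sigma_i=0$, while uncoupled TCP has $\sigma_i=1$.

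**Theorem 3.3 (tradeoff).** *Fix $m\ge2$, the RTTs, a route $i$, and $0<\alpha\le\beta$. The minimum of $\sigma_i$ over all well-posed algorithms satisfying (4) is*

$$\big(\alpha^{2/3}-\kappa^{2/3}\big)_+^{3/2},\qquad\text{where }\ \kappa=4\sqrt2\,\beta\sum_{r\ne i}\frac{\tau_i}{\tau_r}.\tag{5}$$

*The minimum is attained by a dissipative algorithm, which depends on $i$.*

Take two routes and $\alpha=\beta=1$. The fast route can have residual zero if and only if $\rho\le4\sqrt2$. Its least residual is about $0.18$ at $\rho=10$ and $0.67$ at $\rho=50$. For $\alpha=1$ and any fixed $\beta$, it tends to 1 as $\rho\to\infty$. In that limit a well-posed source must load its fast route as heavily as uncoupled TCP does, even when the slow route is almost free of loss.

### E. Utility maximization

Max has no utility function [1]. G1 and G2 are nevertheless compatible with one, and they determine it. Put $a_{m+1}=0$.

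**Theorem 3.4 (utility maximization).** *For any RTTs, the Nested algorithm $\Phi=\nabla U$ with*

$$U(x)=-\sum_{j=1}^m\frac{a_j-a_{j+1}}{x_1+\dots+x_j}\tag{6}$$

*is dissipative and satisfies G1 and G2. Any algorithm that satisfies G1 and G2, and whose $\Phi$ is the gradient of a concave function, coincides with it on the open orthant.*

Terms of (6) with zero numerator are omitted. For equal RTTs, Nested reduces to Coupled. Like Coupled, it can abandon a route entirely.

### F. Responsiveness

We say that an algorithm has *floor* $(\theta_1,\dots,\theta_m)$ if $x_r\ge\theta_rf_r$ in every response. For a window-halving rule on the open orthant, taking $q=\Phi(x)$ shows that this means $g_r\ge\theta_r^2$ in every state. Each window then grows by at least $\theta_r^2$ packets per loss-free RTT, whatever the other windows are. This rules out the mechanism that [1] identified behind the slow recovery of Coupled.

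**Theorem 3.5 (responsiveness).**

1. *For any $m$ and any RTTs, let $\theta_r>0$ satisfy*
$$\sum_r\theta_r\max\Big\{1,\frac{\tau_r^2}{3\tau_1^2}\Big\}\le1.\tag{7}$$
*Then some dissipative $\Phi$ on the open orthant satisfies G1 and G2 and has this floor.*

2. *Under G2, every floor has $\sum_r\theta_r\le1$. If $m=2$ and the algorithm also satisfies G1 and is well posed, then $\theta_2\le4.8\rho^{-2/3}$.*

Thus, for $\rho\le\sqrt3$ and any number of routes, every positive floor that G2 allows is achievable together with G1 and global convergence. For two very different RTTs, well-posedness forces the floor of the slow route toward zero. The map $\Phi$ in part 1 is obtained by inverting an explicit response.

## IV. Implications and a new algorithm

### A. Implications on existing algorithms

**Theorem 4.1.** *On two routes, the following fluid models of Section II-B are not well posed:*

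- *Coupled, if $\rho>1$;*
- *Balia, if $\rho\ge\sqrt3$;*
- *Semicoupled, if $\rho>2\sqrt2$;*
- *Max, with or without the cap of RFC 6356, if $\rho>3/2+\sqrt2$.*

*In these ranges Balia, Semicoupled and uncapped Max each also have a network whose only equilibrium is unstable.*

The guarantees of [1] therefore cannot be extended to arbitrary RTTs. All four thresholds are well below the ratio 10 of the WiFi/3G experiment in that paper. The proof for Coupled uses only the two properties that it shares with OLIA.

### B. The Floor algorithm

In rule (1), the value $g_r=h_r^2$ would give Coupled. The two maxima bound the increase from below. The last term of $g_2$ makes the slow route resist being pushed below the share $\theta$, which prevents the abrupt transfer described in Section III-C.

**Theorem 4.2.** *For every $\rho\ge1$, Floor satisfies G1 and G2, has floor $(1-\theta,\theta)$, and is dissipative with D2 strict for all $x\ne x'$. Hence, on every network of Floor and Reno sources, the equilibrium rates are unique, and the rates in (2) converge to them from all positive initial rates.*

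By Theorem 3.5, the smaller floor of a well-posed two-route algorithm satisfying G1 and G2 is at most $\min\{1/2,\ 4.8\rho^{-2/3}\}$. Floor attains this bound for $\rho\le6$ and is always within a factor of three of it.

Floor also has $\sigma_1=1-\theta$. Together with Theorem 3.3, this shows that the largest possible value of $1-\sigma_1$ on two routes has order $\rho^{-2/3}$ under the full condition G2 as well.

## V. An example

Four Max sources $A_1,A_2,B_1,B_2$ have RTTs of 20 ms and 200 ms. They share six links $F,S,P_1,P_2,Q_1,Q_2$, and there is no other traffic. The fast route of $A_j$ is $\{F,P_1,P_2\}$ and its slow route is $\{S,P_j\}$. The routes of $B_j$ are the same with $Q$ in place of $P$.

Set $p_F=0.0258$, $p_S=0.0002$, $p_{P_j}=0.0096$ and $p_{Q_j}=0$. Table II shows the responses.

**Table II. Rates in packets per second, rounded**

| Source | $(q_1,q_2)$ | $x_1$ | $x_2$ | Throughput | $2x_1+x_2$ |
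|---|---|---|---|---|---|
| $A_j$ | $(0.045,\ 0.0098)$ | 228.4 | 104.9 | 333.3 | 561.8 |
| $B_j$ | $(0.0258,\ 0.0002)$ | 36.0 | 464.0 | 500.0 | 536.0 |

The last column gives the loads on $P_j$ and $Q_j$. Let the capacities of $F$, $S$ and $P_j$ equal their loads, and give $Q_j$ the capacity of $P_j$. This is an equilibrium. Exchanging the $A$ and $B$ sources gives a second one.

Both are locally stable. For Max, let $r^*$ be the unique maximizer of $x_r/\tau_r$, and put $h=x/X$ and $z_r=u_r/x_r$. Differentiating $\log\phi_r$ shows that $-u^TD\Phi\,u$ is a positive multiple of

$$\sum_r\frac{\tau_2}{\tau_r}\,z_r\big(z_r-z_{r^*}+2h^Tz\big).\tag{8}$$

At the two operating points, (8) is approximately

$$13.71z_1^2+6.66z_1z_2+1.63z_2^2\qquad\text{and}\qquad11.44z_1^2+8.71z_1z_2+1.86z_2^2.$$

Both forms are positive definite, so the Lyapunov argument of Appendix A applies near each equilibrium and the rates return to it. A connection therefore settles at 333 or at 500 packets per second depending on the initial state.

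With the cap of RFC 6356, the rates of $A_j$ become $(261.9,\ 71.4)$ and the load on $P_j$ becomes 595.2. The form for $A_j$ is then proportional to $100u_1(u_1+u_2)+(14/3)^3u_2^2$, which is again positive definite. The conclusion is the same after the capacities are adjusted.

## VI. Conclusion

In the fluid model of [1], unequal RTTs limit what any MP-TCP algorithm can do. We have found exactly when the three IETF goals allow unique throughputs on every network, and the exact tradeoff when harm is measured route by route. The first two goals can always be combined with responsiveness and global convergence.

We have not determined the exact tradeoff curve under the full condition G2, or the best floors for three or more routes with widely spread RTTs. The negative results concern worst-case networks. The convergence results ignore feedback delay and variable queueing delay, and Floor has not been tested at the packet level.

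## Appendix A: Proof of Theorem 3.1 (well-posedness)

### A. Proof of part 1

**Lemma A.1.** *Let $\Phi$ be dissipative, or a product of dissipative maps, and let $F=\Phi-\bar q$ for a constant $\bar q$. Let $P$ be a compact convex subset of the nonnegative orthant with nonempty interior. Then some $x^*\in P\cap\Omega$ satisfies $F(x^*)^T(x-x^*)\le0$ for all $x\in P$.*

*Proof.* Take a closed ball with center $x^0$ and radius $\delta$ in the interior of $P$. The set $P_\epsilon=(1-\epsilon)P+\epsilon x^0$ lies in the open orthant. By Brouwer's theorem, the map sending $x$ to the projection of $x+F(x)$ on $P_\epsilon$ has a fixed point $x^\epsilon$. This point satisfies the required inequality on $P_\epsilon$.

For $z$ in the ball, D2 gives
$$F(x^\epsilon)^T(z-x^\epsilon)\ge F(z)^T(z-x^\epsilon)\ge-C,$$
with $C$ independent of $z$ and $\epsilon$. Subtracting $F(x^\epsilon)^T(x^0-x^\epsilon)\le0$ gives $F(x^\epsilon)^T(z-x^0)\ge-C$, so $\|F(x^\epsilon)\|_2\le C/\delta$. By D1, any limit point of $x^\epsilon$ as $\epsilon\to0$ lies in $\Omega$. It satisfies the inequality by continuity. ∎

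Apply the lemma with $\bar q=q$ and $P=[0,M]^m$. For large $M$, D1 gives $\phi_r<q_r$ when $x_r=M$, so $x^*\in\mathcal X(q)$.

Next apply it to a network, with $\bar q=0$ and $P=\{x\ge0:Hx\le c\}$. Then $x^*$ maximizes $\Phi(x^*)^Tx$ over $P$, and linear programming duality supplies prices $p^*$ that make $(x^*,p^*)$ an equilibrium.

Put $W(x)=-(x-x^*)^T(\Phi(x)-\Phi(x^*))\ge0$. For $x\in\Omega$ and $p\ge0$, the equilibrium conditions give

$$\begin{aligned}&(x-x^*)^T(\Phi(x)-q)+(p-p^*)^T(Hx-c)\\&\quad=-W(x)+(x-x^*)^T(\Phi(x^*)-q^*)+(p-p^*)^T(Hx^*-c)\ \le\ -W(x).\end{aligned}\tag{9}$$

If $(x,p)$ is also an equilibrium, the left side is nonnegative. Hence $W(x)=0$, and the throughputs agree by D2.

For convergence, consider the function used in [1]:

$$V=\sum_r\int_{x_r^*}^{x_r}\frac{z-x_r^*}{k_r(z)}\,dz+\sum_l\frac{(p_l-p_l^*)^2}{2\gamma_l}.$$

It is finite for $x>0$, because $x_r^*=0$ implies $\epsilon_r>0$. The $r$th term diverges as $x_r\to\infty$, and also as $x_r\to0$ if $x_r^*>0$. By the form of $\Omega$, each sublevel set has compact closure in $\Omega\times\{p\ge0\}$.

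The projection in (2) can only decrease $\dot V$, so (9) gives $\dot V\le-W(x)$. The trajectory thus stays in a compact set and has bounded velocity. Its rates stay positive since $\dot x_r\ge-Cx_r$. The function $W(x(t))$ is integrable and uniformly continuous, so it tends to zero. Every limit point of $x(t)$ therefore has $W=0$, and D2 gives the conclusions.

### B. Proof of part 2

Let $n=\max_r|v_r|$, and write $v=v^+-v^-$ for the positive and negative parts. Take $2n$ copies of the source and $2n$ *ring links*, both indexed by $(j,\varepsilon)\in\mathbb Z_n\times\{+,-\}$. Add *common links* $1,\dots,m$. Route $r$ of source $(j,\varepsilon)$ crosses common link $r$ and the ring links

$$(j+d,\ \varepsilon\operatorname{sgn}v_r),\qquad d=1,\dots,|v_r|.$$

Add a further common link 0. Give each common link a one-link Reno flow. Give each ring link a Reno flow that crosses that link and link 0. These flows make $H$ have full row rank.

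Assign price $t$ to link 0 and to the $+$ ring links, and price 0 to the $-$ ring links. Assign to common link $r$ the price
$$q_r-tv_r^-=\min\{q_r,\ q_r+tv_r\}>0.$$
The $+$ sources then see $q+tv$ and the $-$ sources see $q$. Let them send $x'$ and $x$ respectively.

The multipath load is $(v^+)^Tx'+(v^-)^Tx$ on a $+$ ring link and $(v^+)^Tx+(v^-)^Tx'$ on a $-$ ring link. The first exceeds the second by $v^T(x'-x)>0$. Give the two-link Reno flows a common RTT so large that their rates are below this difference.

Set the capacity of each common link to its load, and that of every ring link to the load on a $+$ ring link. We have an equilibrium. The network is invariant under exchanging $+$ and $-$, so the mirror image is also an equilibrium. The multipath sources exchange $x$ and $x'$, and the throughput of every two-link Reno flow changes by a factor $\sqrt2$.

### C. Proof of part 3

By density and scaling we may take $v$ to be an integer vector. Use the multipath sources, ring links and common links $1,\dots,m$ of part 2. Give each ring link a small price $t>0$, and common link $r$ the price $\bar q_r-t|v_r|>0$. Call these prices $p^*$. Every multipath source sees $\bar q$.

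Put $N$ one-link Reno flows of RTT $N/b$ on each link, where $b\ge1$. Their total equilibrium rate is $b\sqrt{2/p_l}$. Choose the capacities so that $p^*$ is an equilibrium.

*Uniqueness.* Let $\hat y(p)$ be the vector of multipath loads. Any equilibrium has $p>0$ and

$$b\big(\sqrt{2/p_l}-\sqrt{2/p_l^*}\big)=\hat y_l(p^*)-\hat y_l(p).\tag{10}$$

Since $\hat y\ge0$, this bounds $p$ away from zero, uniformly in $b$. Hence $\hat y(p)$ is bounded, and (10) forces $p\to p^*$ as $b\to\infty$. Near $p^*$, $\hat y$ is a Lipschitz function of $(\sqrt{2/p_l})_l$. So (10) gives $p=p^*$ for large $b$. Fix such a $b$.

*Instability.* Let all links have gain $\gamma$. Put $G=D\Phi$ and $K=\operatorname{diag}(k_r)$ at $x(\bar q)$, so that $G^{-1}=Dx(\bar q)$.

Perturb the $\pm$ sources by $\pm\xi$ and the $\pm$ ring prices by $\pm\pi$. Perturb each Reno flow on those links by $\pm\eta/N$, and leave everything else fixed. These perturbations form an invariant subspace of the linearized system, on which

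$$\dot\xi=K(G\xi-v\pi),\qquad\dot\pi=\gamma(v^T\xi+\eta).$$

The total Reno rate $Z$ on a link obeys $\dot Z=(b^2-Z^2p_l/2)/N$, so the coefficients of the equation for $\eta$ are $O(1/N)$. As $N\to\infty$, the eigenvalues on the subspace tend to 0 and to those of

$$M=\begin{pmatrix}KG&-Kv\\ \gamma v^T&0\end{pmatrix},\qquad\det(-M)=-\gamma\,(v^TG^{-1}v)\det(-KG).$$

If $\det(-KG)>0$, the characteristic polynomial of $M$ is negative at zero, so $M$ has a positive eigenvalue. If $\det(-KG)<0$, then $KG$ has a positive eigenvalue, and $M$ has one with positive real part for small $\gamma$. In either case the equilibrium is unstable for large $N$. ∎

## Appendix B: Proof of Theorem 3.2 (compatibility)

### A. Necessity

Suppose $J_B$ has an eigenvalue above 2. Label the routes of $B$ by $1,\dots,k$, with RTTs $t_1<\dots<t_k$. Choose an integer vector $v$ supported on $B$ such that $u_j=t_jv_j$ satisfies $u^TJ_Bu>2\|u\|_2^2$.

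Choose prices with $f_1>\dots>f_k$, all close to a common value $F>0$. Then $q_1>\dots>q_k$. Give all other routes prices above $q_1$. In a neighborhood of this price vector, G3 forces $x_j+\dots+x_k=f_j$ for each $j$. With $v_0=0$, this gives

$$v^Tx=\sum_jf_j\,(v_j-v_{j-1}).$$

Since $f_j'=-t_j^2f_j^3/4$, the derivative of $v^Tx$ in the direction $v$ tends, as all $f_j\to F$, to

$$-\frac{F^3}{4}\sum_jt_j^2v_j(v_j-v_{j-1})=\frac{F^3}{8}\big(u^TJ_Bu-2\|u\|_2^2\big)>0.$$

By Theorem 3.1(2), the algorithm is not well posed.

### B. Sufficiency

Put $T_j=x_j+\dots+x_m$ and $M_r=\max_{j\le r}\tau_jT_j$. Then (3) reads $\phi_r=2/M_r^2$, and D1 holds with $\Omega=\{x\ge0:x\ne0\}$. Membership $x\in\mathcal X(q)$ means $\tau_rf_r\le M_r$, with equality if $x_r>0$.

*G1.* We have $f_r\le M_r/\tau_r\le T_1$.

*G2.* If $r$ is the first route of $B$ with $x_r>0$, then $x[B]\le T_r\le M_r/\tau_r=f_r$.

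*G3.* Let $B=\{r:q_r\le t\}$ and $r\in B$, and let $j\le r$ attain $M_r$. Every $i\ge j$ with $x_i>0$ has $q_i=2/M_i^2\le2/M_r^2\le q_r$, and so belongs to $B$. Hence $x[B]\ge T_j\ge M_r/\tau_r\ge f_r$.

*D2.* Move along a segment in $\Omega$ with constant velocity $\dot x$. Each $\tau_jT_j$ is affine in time. Apart from finitely many points, the segment splits into finitely many intervals on which the strict running maxima of $(\tau_jT_j)_j$ occur at a fixed set $B=\{1=j_1<\dots<j_k\}$.

On such an interval put $t_n=\tau_{j_n}$, $S_n=T_{j_n}>0$ and $S_{k+1}=0$. Since $S_n$ is nonincreasing in $n$, we have $t_1<\dots<t_k$. With $u_n=2\dot S_n/(t_nS_n^{3/2})$,

$$-\dot x^T\dot\Phi=\sum_{n=1}^k\frac{4\dot S_n(\dot S_n-\dot S_{n+1})}{t_n^2S_n^3}=\|u\|_2^2-\tfrac12u^TCu.\tag{11}$$

Here $C$ is obtained from $J_B$ by multiplying the $n$th off-diagonal entries by $(S_{n+1}/S_n)^{3/2}\le1$. By the Perron–Frobenius theorem, the spectral radius of $C$ is at most 2, and is less than 2 unless $S_1=\dots=S_k$. Thus (11) is nonnegative.

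Suppose the endpoints have different throughputs, so $\dot S_1\ne0$. Then (11) is positive wherever the $S_n$ are not all equal. If they are all equal at two points of the interval, they are equal throughout, and (11) reduces to $u_k^2>0$. Integration gives D2.

### C. The thresholds

If $\rho>2$, the set $B=\{1,m\}$ gives $\mu\ge\rho>2$.

For general $B$, put $s_j=\log(t_{j+1}/t_j)$. The largest eigenvalue of $J_B$ is the maximum of $2\sum_je^{s_j}u_ju_{j+1}$ over nonnegative unit vectors $u$. It is therefore convex and nondecreasing in $s$. Its maximum over $\{s\ge0:\sum s_j\le\log\rho\}$ occurs at a matrix $J$ whose $j$th off-diagonal entry is $\rho$, for some $j$, and whose other off-diagonal entries are 1.

By Cauchy–Schwarz,
$$u_1^2+\sum_{n<j}(u_{n+1}-u_n)^2+u_j^2\ge(1+1/j)u_j^2,$$
with equality when $u_n=nu_j/j$. The same holds for the block $j+1,\dots,k$. The minimum of $u^T(2I-J)u$ for given $u_j,u_{j+1}$ is therefore

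$$\Big(1+\frac1j\Big)u_j^2+\Big(1+\frac1{k-j}\Big)u_{j+1}^2-2\rho\,u_ju_{j+1}.$$

This form is nonnegative exactly when $\rho^2\le(1+1/j)(1+1/(k-j))$. The smallest such bound is $\rho_m^2$, attained at $k=m$ and $j=\lfloor m/2\rfloor$. If $\rho>\rho_m$, a small perturbation of this extreme case has distinct RTTs, the same ratio $\rho$, and $\mu>2$. ∎

## Appendix C: Proof of Theorem 3.3 (tradeoff)

Let $B$ be the set of routes other than $i$, and let $\mathbf 1_B$ be its indicator vector.

### A. The lower bound

Fix $q$ and $x\in\mathcal X(q)$. We raise the prices along a polygonal path until (4) forces traffic onto route $i$, and apply Theorem 3.1(2) to each step.

Fix $b>0$ and an integer $n$, and put $b_j=b(j/n)^{4/3}$. Define $q^0=q$ and

$$q^j=q^{j-1}+\frac{b_j-b_{j-1}}{j}\,\big(2n\,e_i+j\mathbf 1_B\big),\qquad j=1,\dots,n.$$

Then $q_r^j=q_r+b_j$ for $r\in B$, and

$$q_i^n-q_i=\sum_j\frac{2n}{j}(b_j-b_{j-1})\le\int_0^1\frac2s\cdot\frac43\,b\,s^{1/3}\,ds=8b.$$

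Choose $x^j\in\mathcal X(q^j)$ with $x^0=x$, and put $\eta_j=x^j[B]$. Well-posedness gives

$$x_i^{j-1}-x_i^j\ge\frac j{2n}(\eta_j-\eta_{j-1}).$$

Summing by parts,

$$x_i\ge\|x^n\|_1-\frac{\eta_n}2-\frac1{2n}\sum_{j=0}^{n-1}\eta_j.$$

By (4), $\|x^n\|_1\ge\alpha f_i(q_i+8b)$. Also $\eta_j\le C/\sqrt{b_j}$ for $j\ge1$, where $C=\sqrt2\beta\sum_{r\in B}1/\tau_r$. Since $n^{-1}\sum_{j=1}^{n-1}(j/n)^{-2/3}\le3$, letting $n\to\infty$ yields

$$x_i\ge\alpha f_i(q_i+8b)-2C/\sqrt b.$$

With $b=q_i\Delta/8$ this becomes

$$\frac{x_i}{f_i(q_i)}\ge\frac\alpha{\sqrt{1+\Delta}}-\frac\kappa{\sqrt\Delta}\qquad\text{for all }\Delta>0.$$

If $\kappa<\alpha$, take $\Delta=\kappa^{2/3}/(\alpha^{2/3}-\kappa^{2/3})$ to obtain (5). Otherwise (5) is zero and there is nothing to prove.

### B. An algorithm that attains the bound

Put $\hat\kappa=\min\{\kappa,\alpha\}$ and let $\sigma$ be the value (5), so that $\sigma^{2/3}+\hat\kappa^{2/3}=\alpha^{2/3}$. For $r\in B$ put $\lambda_r=4\beta\hat\kappa/(\kappa\tau_r)$, and let $\Lambda=\sum_{r\in B}\lambda_r$. Then

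$$4\Lambda^2=a_i\hat\kappa^2\le a_i\alpha^2.\tag{12}$$

For a positive vector $z\in\mathbb R^B$, let $Z(z)=(\lambda_r/\sqrt{z_r})_{r\in B}$. For $\xi>0$ and $\zeta\in\mathbb R^B$, define

$$\psi(\xi,\zeta)=\sup_{b>0,\ z>0}\left\{\frac{\alpha^2a_i}{(\xi+b+\|z\|_1)^2}-\frac{\|\zeta-Z(z)\|_2^2}{b}\right\}.$$

This is modeled on the Hopf–Lax formula for Hamilton–Jacobi equations. On the open orthant, with $x_B=(x_r)_{r\in B}$, set

$$\phi_i(x)=\psi\big(x_i,Z(x_B)\big),\qquad\phi_r(x)=\beta^2a_r/x_r^2\quad(r\in B).$$

*Requirements (4).* Taking $z=x_B$ and $b\to0$ gives $\phi_i\ge\alpha^2a_i/\|x\|_1^2$. Clearly $\phi_i\le\alpha^2a_i/x_i^2$. Every response therefore has $\|x\|_1\ge\alpha f_i$, $x_i\le\alpha f_i$, and $x_r=\beta f_r$ for $r\in B$. Since $\alpha\le\beta$, (4) follows.

*D2.* The inequality $\|u+u'\|_2^2/(b+h)\le\|u\|_2^2/b+\|u'\|_2^2/h$ gives

$$\psi(\xi,\zeta)\ge\psi(\xi+h,\zeta')-\|\zeta-\zeta'\|_2^2/h\qquad(h>0).\tag{13}$$

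Hence, for all $x,x'$,

$$(x_i'-x_i)\big(\phi_i(x')-\phi_i(x)\big)\le\|Z(x_B')-Z(x_B)\|_2^2.$$

For $r\in B$, Cauchy–Schwarz gives

$$\begin{aligned}-(x_r'-x_r)\big(\phi_r(x')-\phi_r(x)\big)&=(x_r'-x_r)\int_{x_r}^{x_r'}\frac{4\beta^2}{\tau_r^2s^3}\,ds\\&\ge\Big(\frac{4\beta}{\tau_r}\Big)^2\Big(\frac1{\sqrt{x_r}}-\frac1{\sqrt{x_r'}}\Big)^2,\end{aligned}$$

with strict inequality if $x_r\ne x_r'$. Since $\lambda_r\le4\beta/\tau_r$, adding these inequalities proves D2 strictly when $x_B\ne x_B'$.

For fixed $x_B$, the function $\phi_i$ is convex in $x_i$, positive, and tends to zero at infinity. It is thus strictly decreasing, which covers the remaining case.

*D1.* For $\xi\ge\delta$, $\psi$ is Lipschitz in $\xi$ with constant $L=2\alpha^2a_i/\delta^3$. Taking $h=\|\zeta-\zeta'\|_2$ in (13) shows that it is Lipschitz in $\zeta$ with constant $L+1$.

If $x_r\to0$ for some $r\in B$, then $\phi_r\to\infty$. Suppose instead that $x_i\to0$ while $x_B$ has a positive limit. Taking $z_r=b\lambda_r/\Lambda$ gives, for every $b>0$,

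$$\liminf\phi_i\ge\frac{\alpha^2a_i/4-\Lambda^2}{b^2}+\frac{C_1}{b^{3/2}}-\frac{C_2}b,$$

with $C_1,C_2>0$ independent of $b$. By (12), the right side diverges as $b\to0$. So $\Phi$ is dissipative, and hence well posed.

*The residual.* Fix $x_i=\xi$ and let all other rates tend to infinity. Then $\phi_i\to\psi(\xi,0)$. With $s=b+\|z\|_1$,

$$\frac{\|Z(z)\|_2^2}b\ge\frac{\Lambda^2}{b\|z\|_1}\ge\frac{a_i\hat\kappa^2}{s^2}.$$

Hölder's inequality gives

$$\frac{\alpha^2}{(\xi+s)^2}=\frac{(\sigma^{2/3}+\hat\kappa^{2/3})^3}{(\xi+s)^2}\le\frac{\sigma^2}{\xi^2}+\frac{\hat\kappa^2}{s^2}.$$

Thus $\psi(\xi,0)\le\sigma^2a_i/\xi^2$. At the prices $q=\Phi(x)$ we have $x\in\mathcal X(q)$ and $x_i/f_i=\xi\sqrt{\phi_i/a_i}$. Therefore $\sigma_i\le\sigma$. ∎

## Appendix D: Proof of Theorem 3.4 (utility maximization)

Put $S_j=x_1+\dots+x_j$ and $\Omega=\{x\ge0:S_j>0\text{ whenever }a_j>a_{j+1}\}$. Then

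$$\phi_r=\sum_{j\ge r}\frac{a_j-a_{j+1}}{S_j^2},\qquad\text{so}\qquad\frac{a_r}{S_m^2}\le\phi_r\le\frac{a_r}{S_r^2}.$$

The lower bound gives G1. If $r$ is the last route of $B$ with $x_r>0$, the upper bound gives $x[B]\le S_r\le f_r$, which is G2. D1 is immediate. D2 follows from $a_m>0$ and

$$(x-x')^T\big(\Phi(x)-\Phi(x')\big)=\sum_j(a_j-a_{j+1})(S_j-S_j')\big(S_j^{-2}-S_j'^{-2}\big).$$

Now let $U$ be any concave utility whose algorithm satisfies G1 and G2, and put $V(q)=\sup_x\{U(x)-q^Tx\}$. Each $x\in\mathcal X(q)$ attains the supremum, so $-x$ is a subgradient of the convex function $V$. Since $\|x\|_1=\max_rf_r$ is continuous in $q$,

$$\frac d{dt}V(q+t\mathbf 1)=-\max_rf_r(q_r+t).$$

The subgradients at $q+t\mathbf 1$ tend to zero as $t\to\infty$. Hence $V(q+t\mathbf 1)-V(q'+t\mathbf 1)\to0$ for all $q,q'$.

If $\tilde U$ is another such utility, the first fact shows that $V-\tilde V$ is constant along the direction $\mathbf 1$. The second then shows that it is constant everywhere. For $x>0$ we have $U(x)=\min_{q>0}\{V(q)+q^Tx\}$, with the minimum at $q=\nabla U(x)$. So $U-\tilde U$ is constant on the open orthant. ∎

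## Appendix E: Proof of Theorem 3.5 (responsiveness)

### A. Proof of part 1

Assume first that the RTTs are distinct. Add a dummy route with $a_{m+1}=q_{m+1}=0$ and $e_{m+1}=0$. For each level $u>0$, let $r(u)$ maximize $a_r/u^2-q_r$. This is a nondecreasing step function of $u$. Below $\max_rf_r$ it selects a real route with $f_r>u$, and above that level it selects the dummy route.

Put $\theta_0=1-\sum_{k\ge1}\theta_k$, and define

$$x^0(q)=\int_0^\infty e_{r(u)}\,du,\qquad x^k(q)=f_ke_k+\int_{f_k}^\infty e_{r(u)}\,du,\qquad x(q)=\sum_{k=0}^m\theta_kx^k(q).$$

Each $x^k$ assigns every level below $\max_rf_r$ to one route whose $f_r$ is at least that level. So each satisfies G1 and G2, and so does $x(q)$. Moreover

$$\theta_rf_r\le x_r(q)\le f_r.\tag{14}$$

The map $x(q)$ is continuous. In the variable $u^{-2}$, all crossing levels, including the $f_k$, are given by the distinct linear forms $(q_r-q_j)/(a_r-a_j)$ with $r<j\le m+1$. Hence $x(q)$ is smooth outside finitely many hyperplanes.

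Fix $q$ outside these hyperplanes and a direction $\delta$, with $\delta_{m+1}=0$. Let $u_j$ be the jump points of $r(u)$. Let $A_j>0$ and $d_j$ be the decreases of $a_{r(u)}$ and $\delta_{r(u)}$ across $u_j$. In the direction $\delta$, the point $u_j$ moves at rate $-u_j^3d_j/(2A_j)$ and $f_k$ moves at rate $-f_k^3\delta_k/(2a_k)$. Define

$$Q(h)=\sum_{u_j\ge h}\frac{u_j^3d_j^2}{2A_j},\qquad E_k=\sum_{u_j\ge f_k}d_j.$$

Differentiation gives

$$-\delta^TDx^0\delta=Q(0),\qquad-\delta^TDx^k\delta=\frac{f_k^3}{2a_k}\delta_k(\delta_k-E_k)+Q(f_k).$$

The second formula also holds for the route with the largest $f_k$, where $x^k=f_ke_k$ and $E_k=\delta_k$.

Since $\sum_jA_j\le a_1$, Cauchy–Schwarz gives $E_k^2\le2a_1Q(f_k)/f_k^3$. Also $\delta_k(\delta_k-E_k)\ge\delta_k^2/4-E_k^2/3$. Therefore

$$-\delta^TDx^k\delta\ge\frac{f_k^3\delta_k^2}{8a_k}-\Big(\frac{a_1}{3a_k}-1\Big)_+Q(0).$$

Condition (7) says that $\theta_0\ge\sum_k\theta_k(a_1/(3a_k)-1)_+$. Hence

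$$-\delta^TDx\,\delta\ge\sum_{k\ge1}\frac{\theta_kf_k^3}{8a_k}\delta_k^2.$$

Integrate along segments whose endpoints avoid the hyperplanes, and extend by continuity. On each bounded set of positive prices we obtain, for some $C>0$,

$$(q-q')^T\big(x(q)-x(q')\big)\le-C\|q-q'\|_2^2.\tag{15}$$

Thus $x(\cdot)$ is injective, and its image is open by invariance of domain. By (14) it is a proper map of the open orthant to itself, so its image is also closed there. It is therefore a bijection.

Let $\Phi$ be its inverse. By (14), $\theta_r^2a_r/x_r^2\le\phi_r\le a_r/x_r^2$. By (15), $\Phi$ is locally Lipschitz and satisfies D2. So it is dissipative.

If some RTTs coincide, approximate them by distinct RTTs, and multiply the $\theta_r$ by a factor tending to 1 so that (7) continues to hold. The bounds and Lipschitz constants above are locally uniform. By the Arzelà–Ascoli theorem, a subsequence of the maps $\Phi$ converges locally uniformly. The limit satisfies D1, and the pairs $(x,\Phi(x))$ still satisfy G1, G2, (14) and (15). Equality in D2 then forces $\Phi(x)=\Phi(x')$, so $\|x\|_1=\|x'\|_1$ by G1 and G2.

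### B. Proof of part 2

Choose prices at which all $f_r$ are equal. G2 gives $\sum_r\theta_r\le1$. For $m=2$ it also gives $\theta_2\le1-\sigma_1$. Theorem 3.3 with $\alpha=\beta=1$ yields

$$\theta_2\le1-\big(1-(4\sqrt2/\rho)^{2/3}\big)_+^{3/2}\le\tfrac32(4\sqrt2/\rho)^{2/3}<4.8\rho^{-2/3}.\qquad∎$$

## Appendix F: Proof of Theorem 4.1

For Coupled, take prices with $f_1=f_2=F$, that is, $q_1=\rho^2q_2$. Choose positive integers with $1<v_1/v_2<\rho^2$. For small $t>0$, only route 2 is used at $q-tv$, and only route 1 at $q+tv$. As $t\to0$, the corresponding values of $v^Tx$ tend to $v_2F$ and $v_1F>v_2F$. Theorem 3.1(2) applies.

For each of the other algorithms, it suffices to find a point where $\Phi$ and the response are smooth and $u^TD\Phi\,u>0$ for some $u$. Then $v=D\Phi\,u$ satisfies $v^TDx\,v>0$, and so does an integer vector of nearby direction. The responses in Section II-B are single-valued and bounded as required, so parts 2 and 3 of Theorem 3.1 apply. By homogeneity we take $X=1$.

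*Balia.* As $x_1\downarrow1/2$,

$$-\frac{u^TD\Phi\,u}{a_2}\to2\rho^2u_1^2+\Big(2\rho^2+\frac85\Big)u_1u_2+\frac{12}5u_2^2.$$

The discriminant $4\rho^4-12.8\rho^2+2.56$ is positive for $\rho^2\ge3$.

*Semicoupled.* With $u_r=x_rz_r$, we have $-u^TD\Phi\,u=\sum_ra_rz_r(z_r+x^Tz)$. As $x_2\to1$ this tends to $a_2[\rho^2z_1(z_1+z_2)+2z_2^2]$, which is indefinite for $\rho^2>8$.

*Max.* Let $x\to(1,\rho)/(1+\rho)$ from the side where $r^*=1$. After multiplication by $1+\rho$, the form (8) tends to

$$2\rho z_1^2+(2\rho^2-\rho+1)z_1z_2+(3\rho+1)z_2^2.$$

Its discriminant $(\rho+1)^2(4\rho^2-12\rho+1)$ is positive for $\rho>3/2+\sqrt2$. At the limit point $\phi_r=a_r<a_r/x_r^2$, so the cap is inactive nearby. Theorem 3.1(2) therefore applies to the capped algorithm too. ∎

## Appendix G: Proof of Theorem 4.2

With $X=x_1+x_2$, the fluid model of (1) on the open orthant is

$$\phi_1=a_1\max\Big\{\frac1{X^2},\frac{(1-\theta)^2}{x_1^2}\Big\},\qquad\phi_2=a_2\max\Big\{\frac1{X^2},\frac{\theta^2}{x_2^2}\Big\}+(a_1-a_2)\frac{(\theta X-x_2)_+}{X^3}.$$

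Every response has $x_r=\sqrt{g_r}\,f_r$. The floor follows from $g_1\ge(1-\theta)^2$ and $g_2\ge\theta^2$. G1 follows from $g_r\ge h_r^2$.

We have $g_1=h_1^2$ if $h_2\le\theta$, and $g_2=h_2^2$ otherwise. So $X=\max_rf_r$. Also $g_1\le1$, and $g_2\le1$ when $h_2\ge\theta$. When $h_2\le\theta$,

$$g_2\le\theta^2+\tfrac4{27}\rho^2\theta^3\le\tfrac14+\tfrac4{27}(1.7)^3<1.$$

This proves G2. The bounds on $g_r$ also give D1.

For D2, normalize $X=1$ by homogeneity. Where $h_2\ge\theta$,

$$-u^TD\Phi\,u=\frac{2a_1(1-\theta)^2}{h_1^3}u_1^2+2a_2u_2(u_1+u_2)\ge2a_2(u_1^2+u_1u_2+u_2^2).$$

Where $h_2\le\theta$, put $d=2\theta-3h_2\in[-1/2,1]$. Then

$$-D\Phi=a_2\begin{pmatrix}2&2\\0&2\theta^2/h_2^3\end{pmatrix}+(a_1-a_2)\begin{pmatrix}2&2\\d&1+d\end{pmatrix}.$$

The first matrix is positive definite because $\theta^2/h_2^3\ge1$. The second is positive definite because $(2+d)^2<8(1+d)$ on $[-1/2,1]$.

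The map $\Phi$ is continuous, and any segment in the open orthant splits into at most two pieces, each lying in one of the two regions. Integrating along the segment gives D2 with strict inequality for $x\ne x'$. The last assertion follows from Theorem 3.1(1) with $\epsilon_r=0$. ∎
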